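# Distributed Constraint-Coupled Optimization over Lossy Networks: Optimal Linear Rate without Timescale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that minimize a sum of private costs under a linear coupling constraint, while operating asynchronously and losing packets at random. We give a single-loop primal-dual method based on ADMM-consensus. It converges linearly from every initial state, provided that each agent satisfies two inequalities on its own data. The coupling matrix may be rank deficient, and some costs may be nonsmooth. For smooth strongly convex costs and packet delivery probability $p$, the tuned method is as fast as the optimal synchronous method up to a factor $1/p$ in time, with the same order of gradient evaluations and matrix products. A lower bound shows that this time is optimal.

## 1. Introduction

Resource allocation, load control and the coordination of power converters lead to optimization problems in which private decisions are tied by a common constraint. Distributed methods for them often combine ADMM with a tracking scheme (Falsone et al., 2020), and are usually analyzed for synchronous agents and reliable links.

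Messilem, Carnevale and Carli (2025), hereafter MCC, proposed a primal-dual method that estimates global quantities by ADMM-consensus. Their main theorem assumes smooth strongly convex costs, a coupling matrix with full row rank, and an ideal synchronous network. It gives linear convergence from any initial state for all step sizes below some threshold. The proof uses timescale separation, and neither the threshold nor the rate is quantified. Their variant for asynchronous lossy networks is only tested numerically.

On ideal networks, the benchmark is due to Yarmoshik et al. (2025). Let $\chi_f,\chi_A,\chi_W$ be the condition numbers of the costs, the constraint and the network (see Section 5). Up to a factor $\log(1/\epsilon)$, their method uses $O(\sqrt{\chi_f\chi_A\chi_W})$ rounds, $O(\sqrt{\chi_f\chi_A})$ matrix products and $O(\sqrt{\chi_f})$ gradients. They prove these counts optimal for synchronous first-order methods. The method needs nested Chebyshev loops and a prescribed initialization. The extensions to composite costs (Li and Lau, 2025) and mixed constraints (Yarmoshik et al., 2026; Obzherin et al., 2026) are also synchronous.

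On imperfect networks, Chang (2016) treats coupled constraints with random failures and obtains a sublinear rate. For consensus optimization, where the agents share one variable, linear rates under packet losses are proved by Bastianello et al. (2021) and Carnevale et al. (2025). For that problem, Song et al. (2021) remove the inner loops from optimal methods, and Nabli and Oyallon (2023) accelerate asynchronous pairwise gossip. We know of no accelerated linear rate for general coupled constraints under packet losses.

In this paper, we modify the MCC algorithm and prove three results.

1. Linear convergence holds with asynchronous agents and one-way packet losses, under weaker assumptions on the problem and with an explicit rate. The step-size conditions involve neither the graph nor the loss probabilities (Theorem 1).
2. The tuned method needs $O(p^{-1}\sqrt{\chi_f\chi_A\chi_W}\log(1/\epsilon))$ time slots, with the gradient and matrix counts above. A second tuning handles links of unequal quality (Theorem 2 and Corollary 1).
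3. The first time bound is optimal on paths, and the second on every tree with arbitrary link probabilities (Theorem 3).

Several tools are borrowed. Passivity arguments for distributed optimization appear in Hatanaka et al. (2018), Notarnicola and Falsone (2022) and Boyd et al. (2024). Norms weighted by inverse probabilities appear in Iutzeler et al. (2013). Our gradient step adapts the extrapolation of Lan and Zhou (2018). Adding a cross term to an energy follows Qu and Li (2019) and hypocoercivity theory (Dolbeault et al., 2015). The main new ingredient is the cross term of Lemma 3, which preserves the accelerated rate under asymmetric losses.

**Notation.** We write $\mathbf 1:=1_N\otimes I_m$, and $H^\dagger$ is the pseudoinverse of $H$. Sums over $(i,j)$ run over ordered pairs of neighbors, sums over $\{i,j\}$ over edges, and $\sum_j$ over the neighbors of $i$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

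## 2. Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ agents. Agent $i$ knows $f_i$, $g_i$, $A_i\in\mathbb R^{m\times n_i}$ and $b_i\in\mathbb R^m$. The problem is

$$\min_{x}\ \sum_{i=1}^N\big(f_i(x_i)+g_i(x_i)\big)\quad\text{subj. to}\quad\sum_{i=1}^NA_ix_i=b:=\sum_{i=1}^Nb_i.\tag{1}$$

**Assumption 1.** Each $f_i$ is $\mu_i$-strongly convex, with $\mu_i\ge0$, and $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$. Each $g_i$ is closed, proper and convex.

Let $A:=[A_1\cdots A_N]$, $\mathcal S:=\{i:g_i\equiv0\}$ and $\mathcal U:=\{i:\mu_i=0\}$. The matrices $A_{\mathcal S}$ and $A_{\mathcal U}$ collect the corresponding blocks of $A$.

**Assumption 2.** $A\ne0$ and $b\in\operatorname{im}A=\operatorname{im}A_{\mathcal S}$. If $\mathcal U\ne\emptyset$, then $A_{\mathcal U}$ has full column rank.

The cost is then strongly convex on $\{Ax=b\}$. A feasible point exists in the relative interior of its domain: choose the blocks outside $\mathcal S$ and solve for the others. Hence (1) has a unique solution $x^\star$, and the set $\Lambda$ of multipliers $\lambda^\star$ satisfying

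$$-\nabla f_i(x_i^\star)-A_i^\top\lambda^\star\in\partial g_i(x_i^\star),\qquad i\in\mathcal V,\tag{2}$$

is nonempty (Rockafellar, 1970, Section 28). Condition (2) fixes $A_{\mathcal S}^\top\lambda^\star$, and $\ker A_{\mathcal S}^\top=\ker A^\top$. So $\Lambda$ is a translate of $\ker A^\top$.

Time is slotted, and three kinds of binary variables describe slot $t$:

- $\xi_{ij}^t=1$ if agent $i$ receives and processes a packet from its neighbor $j$;
- $\xi_i^t=1$ if agent $i$ performs a local step;
- $\zeta_i^t=1$ if agent $i$ performs a local step that includes a gradient evaluation.

**Assumption 3.** The vectors collecting these variables are i.i.d. over $t$. The probabilities $p_{ij}:=\mathbb P(\xi^t_{ij}=1)$, $a_i:=\mathbb P(\xi^t_i=1)$ and $q_i:=\mathbb P(\zeta_i^t=1\mid\xi_i^t=1)$ are positive.

Within a slot, the variables may be arbitrarily dependent, and $p_{ij}\neq p_{ji}$ is allowed. Agent $i$ chooses $q_i$ itself, and can lower $a_i$ by tossing a coin.

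**Remark 1.** The setting of MCC is $\mathcal S=\mathcal V$, $\mathcal U=\emptyset$ and $p_{ij}=a_i=q_i=1$. There, Assumption 2 replaces full row rank by feasibility. In general, Assumption 2 is the condition used by Ozaslan et al. (2024) for a continuous-time flow. It covers coupled inequalities when $A_{\mathcal S}$ has full row rank and all $\mu_i>0$: add a slack agent whose matrix is $I_m$ and whose cost is the indicator of the nonnegative orthant.

## 3. Distributed Algorithm Design

MCC track the average multiplier and the average constraint residual separately. Their multiplier update needs only one linear combination of the two. We therefore track only this combination, and use it in the primal step as well.

Agent $i$ stores a multiplier $\lambda_i\in\mathbb R^m$, and a vector $z_{ij}\in\mathbb R^m$ for each neighbor $j$. Given $\kappa_i>0$ and $\rho_{ij}=\rho_{ji}>0$, its ADMM-consensus proxy and messages (Bastianello and Carli, 2022) are

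$$s_i:=\frac{\kappa_i\lambda_i+A_ix_i-b_i+\sum_jz_{ij}}{\kappa_i+\sum_j\rho_{ij}},\qquad m_{ij}:=2\rho_{ij}s_i-z_{ij}.\tag{3}$$

We make two further changes. The multiplier update includes the latest primal displacement. Also, the gradient of $h_i:=f_i-\frac{\mu_i}2\|\cdot\|^2$ is evaluated at a slowly moving point $v_i$.

**Algorithm 1 (Agent $i$).** Choose $x_i^0,v_i^0,\lambda_i^0,z_{ij}^0$ arbitrarily. In slot $t$, with the superscript $t$ omitted and $+$ standing for $t+1$:

1. If awake, compute (3) and transmit $m_{ij}$ to each neighbor $j$.
2. For each $j$ with $\xi_{ij}=1$, set $z_{ij}^+=(1-\beta)z_{ij}+\beta m_{ji}$.
3. If $\xi_i=1$, set

$$\begin{aligned}
y_i&=\operatorname*{argmin}_y\Big\{g_i(y)+\tfrac{\mu_i}2\|y\|^2+\langle\nabla h_i(v_i)+A_i^\top s_i,y\rangle+\tfrac1{2\gamma_i}\|y-x_i\|^2\Big\},\\
\lambda_i^+&=\lambda_i+\eta_i\big(s_i-\lambda_i+A_i(y_i-x_i)/\kappa_i\big),\\
v_i^+&=v_i+\zeta_i\tfrac{\tau_i}{1+\tau_i}(y_i-v_i),\\
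x_i^+&=y_i-\tfrac{\gamma_i}{q_i}\big(\nabla h_i(v_i^+)-\nabla h_i(v_i)\big).
\end{aligned}\tag{4}$$

All other variables keep their values.

The algorithm uses no acknowledgments or counters, and its packets are half as long as those of MCC. With $A_ix_i$ and $\nabla h_i(v_i)$ cached, a local step costs one proximal map of $g_i$ and three products with $A_i$ or $A_i^\top$. It costs one gradient only when $\zeta_i=1$.

We now define the constants in the rate. Let

$$M_i:=\frac1{\gamma_ia_i},\quad C_i:=\frac{\kappa_i}{\eta_ia_i},\quad\ell_{ij}:=\frac1{2\beta p_{ij}},\quad\omega_i:=C_i+\sum_j\rho_{ij}\ell_{ji},\quad\Omega:=\sum_i\omega_i.$$

Let $\Theta>0$ be the least number such that

$$\sum_i\omega_i\psi_i^2\le\Theta^2\sum_{\{i,j\}}\frac{\rho_{ij}(\psi_i-\psi_j)^2}{\ell_{ij}+\ell_{ji}}\quad\text{whenever }\sum_i\omega_i\psi_i=0.\tag{5}$$

Let $\alpha$ be the least positive eigenvalue of $H:=A_{\mathcal S}A_{\mathcal S}^\top$. Let $\varsigma\ge1$ be the least number with $AA^\top\preceq\varsigma H$. Set $L:=\max_iL_i$ and $\Gamma:=\sum_i\kappa_i+\sum_{(i,j)}\rho_{ij}$. By Assumption 2, we can fix $\mu\in(0,L]$ such that

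$$\mu\|x\|^2\le\sum_i\mu_i\|x_i\|^2+\|Ax\|^2/\Gamma\quad\text{for all }x.\tag{6}$$

In the setting of MCC, $\varsigma=1$ and $\mu=\min_i\mu_i$ is admissible. Finally, let

$$T:=\max_{(i,j)}\max\Big\{\ell_{ij},\ \frac{\omega_i}{\kappa_i},\ \frac{\Theta^2\kappa_i\omega_i}{C_i^2},\ \frac{\varsigma M_i}\mu,\ \frac{\varsigma\Theta^2\|A_i\|^2}{\mu\omega_i},\ \frac{L\Omega}\alpha,\ \frac1{a_iq_i\tau_i},\ \frac{\sqrt{L/\mu}}{a_iq_i}\Big\}.\tag{7}$$

**Theorem 1.** *Let Assumptions 1–3 hold. Take any $\beta\in(0,1)$, $\rho_{ij}=\rho_{ji}>0$ and $\eta_i\in(0,1]$, and any $\gamma_i,\kappa_i,\tau_i>0$ such that*

$$2\gamma_i\|A_i\|^2\le\kappa_i,\qquad2\gamma_i\tau_iL_i\le q_i,\qquad i\in\mathcal V.\tag{8}$$

*Then, for every initial state, there are a constant $c$ and a random $\lambda^\infty\in\Lambda$ such that*

$$\mathbb E\left\|\begin{bmatrix}x^t-x^\star\\\lambda^t-\mathbf 1\lambda^\infty\end{bmatrix}\right\|^2\le c\exp\Big(-\frac{(1-\beta)t}{KT}\Big),\qquad t\in\mathbb N,$$

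*where $K$ is an absolute constant. The error also tends to zero linearly almost surely.*

The proof is given in Section 4.5.

## 4. Distributed Algorithm Analysis

Section 4.1 introduces error coordinates. Sections 4.2 and 4.3 show that the two parts of the algorithm exchange energy through a term that cancels. Section 4.4 turns the resulting dissipation into a rate. Throughout, $\Delta$ is the increment over one slot and $\mathbb E_t$ is the expectation given the past.

### 4.1 Algorithm Reformulation

Let $\mathcal Z$ be the set of pairs $(\lambda,z)$ with $\lambda=\mathbf 1\lambda^\star$ and $z_{ij}=\rho_{ij}\lambda^\star+\phi_{ij}^\star$, where

$$\lambda^\star\in\Lambda,\qquad\phi^\star_{ij}=-\phi^\star_{ji},\qquad\sum_j\phi_{ij}^\star=b_i-A_ix_i^\star.$$

This set is nonempty because $\mathcal G$ is connected and $Ax^\star=b$. At such a pair, with $x=x^\star$, (3) gives $s_i=\lambda^\star$ and $m_{ji}=z_{ij}$.

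The set $\mathcal Z$ is affine. Its direction space $\mathcal Z_0$ consists of the pairs $\lambda=\mathbf 1\nu_0$, $z_{ij}=\rho_{ij}\nu_0+c_{ij}$, where $\nu_0\in\ker A^\top$ and $c$ is a circulation, that is, $c_{ij}=-c_{ji}$ and $\sum_jc_{ij}=0$. We use the Euclidean norm

$$\|(\lambda,z)\|_*^2:=\sum_iC_i\|\lambda_i\|^2+\sum_{(i,j)}\frac{\ell_{ij}}{\rho_{ij}}\|z_{ij}\|^2.$$

Let $(\mathbf 1\lambda^\star,z^\star)$ be the projection of the current $(\lambda,z)$ onto $\mathcal Z$ in this norm. We regard $y_i$ and $\hat v_i:=(v_i+\tau_iy_i)/(1+\tau_i)$ as functions of the state, whether or not agent $i$ is active. Define the errors

$$\tilde x=x-x^\star,\quad\tilde y=y-x^\star,\quad\tilde\lambda_i=\lambda_i-\lambda^\star,\quad\tilde s_i=s_i-\lambda^\star,\quad\tilde z=z-z^\star,$$

and the quantities

$$\begin{aligned}
d_i&:=s_i-\lambda_i,&e_i&:=\kappa_id_i+A_i(y_i-x_i),\\
\phi_{ij}&:=\tfrac12(\tilde z_{ij}-\tilde z_{ji}),&\delta_{ij}&:=\tfrac12(m_{ji}-z_{ij})=\rho_{ij}\tilde s_j-\tfrac12(\tilde z_{ij}+\tilde z_{ji}).
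\end{aligned}$$

These definitions and (3) give

$$\tilde z_{ij}=\phi_{ij}+\rho_{ij}\tilde s_j-\delta_{ij}=\phi_{ij}+\rho_{ij}\tilde s_i-\delta_{ji},\tag{9}$$

$$e_i=A_i\tilde y_i+\sum_j(\tilde z_{ij}-\rho_{ij}\tilde s_i)=A_i\tilde y_i+\sum_j(\phi_{ij}-\delta_{ji}).\tag{10}$$

Since $\Delta\lambda_i=\xi_i\eta_ie_i/\kappa_i$ and $\Delta z_{ij}=2\beta\xi_{ij}\delta_{ij}$, we also have

$$C_i\,\mathbb E_t\Delta\lambda_i=e_i,\qquad\ell_{ij}\,\mathbb E_t\Delta z_{ij}=\delta_{ij}.\tag{11}$$

### 4.2 Optimization-Oriented Part Analysis

Let $B_i(v,v'):=h_i(v)-h_i(v')-\langle\nabla h_i(v'),v-v'\rangle$ and $G_i:=\nabla h_i(\hat v_i)-\nabla h_i(x_i^\star)$. Since $h_i$ is convex with $L_i$-Lipschitz gradient, Theorem 2.1.5 of Nesterov (2004) gives

$$\|\nabla h_i(v)-\nabla h_i(v')\|^2\le2L_iB_i(v,v'),\qquad\|G_i\|^2\le L_i\langle G_i,\hat v_i-x_i^\star\rangle.\tag{12}$$

Define

$$V_p:=\sum_i\Big(\frac{M_i}2\|\tilde x_i\|^2+\frac{B_i(v_i,x_i^\star)}{a_iq_i\tau_i}\Big),$$

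$$\mathcal D_p:=\sum_i\Big(\frac{\|y_i-x_i\|^2}{\gamma_i}+\mu_i\|\tilde y_i\|^2+\langle G_i,\hat v_i-x_i^\star\rangle+\frac{B_i(v_i,\hat v_i)}{\tau_i}\Big).$$

**Lemma 1.** $\mathbb E_t\Delta V_p\le-\sum_i\langle\tilde s_i,A_i\tilde y_i\rangle-\frac12\mathcal D_p$.

*Proof.* Drop the index $i$, and set $F:=\nabla h(\hat v)-\nabla h(v)$. The optimality condition for $y$, (2), and monotonicity of $\partial g$ give

$$\frac{\|\tilde y\|^2-\|\tilde x\|^2}{2\gamma}\le-\frac{\|y-x\|^2}{2\gamma}-\mu_i\|\tilde y\|^2-\langle G-F,\tilde y\rangle-\langle\tilde s,A_i\tilde y\rangle.$$

Given $\xi=1$, the point $x^+$ equals $y-\gamma F/q$ with probability $q$, and $y$ otherwise. Hence

$$\frac M2\mathbb E_t\Delta\|\tilde x\|^2=\frac{\|\tilde y\|^2-\|\tilde x\|^2}{2\gamma}-\langle F,\tilde y\rangle+\frac\gamma{2q}\|F\|^2.$$

The last term is at most $B(v,\hat v)/(2\tau)$, by (12) and (8). Next, $v-\hat v=\tau(\hat v-y)$, so the three-point identity for $B$ reads

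$$B(v,x^\star)=B(\hat v,x^\star)+B(v,\hat v)+\tau\langle G,\hat v-x^\star\rangle-\tau\langle G,\tilde y\rangle.\tag{13}$$

Since $v^+=\hat v$ with probability $aq$, and $v^+=v$ otherwise,

$$\frac{\mathbb E_t\Delta B(v,x^\star)}{aq\tau}=-\frac{B(v,\hat v)}\tau-\langle G,\hat v-x^\star\rangle+\langle G,\tilde y\rangle.$$

When we add these relations, the terms $\langle F,\tilde y\rangle$ and $\langle G,\tilde y\rangle$ cancel. Summing over the agents proves the claim. ∎

### 4.3 Consensus-Oriented Part Analysis

Define

$$V_d:=\tfrac12\|(\tilde\lambda,\tilde z)\|_*^2,\qquad\mathcal D_d:=\sum_i\kappa_i\|d_i\|^2+\sum_{(i,j)}\frac{\|\delta_{ij}\|^2}{\rho_{ij}}.$$

**Lemma 2.** $\mathbb E_t\Delta V_d\le\sum_i\langle\tilde s_i,A_i\tilde y_i\rangle-\frac{1-\beta}2\mathcal D_d+\frac14\mathcal D_p$.

*Proof.* Keeping the reference point in $\mathcal Z$ fixed during the slot can only overestimate the new value of $V_d$. Thus

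$$\mathbb E_t\Delta V_d\le\sum_i\Big(\langle\tilde\lambda_i,e_i\rangle+\frac{\eta_i\|e_i\|^2}{2\kappa_i}\Big)+\sum_{(i,j)}\frac{\langle\tilde z_{ij},\delta_{ij}\rangle+\beta\|\delta_{ij}\|^2}{\rho_{ij}}.$$

We have $\langle\tilde z_{ij},\delta_{ij}\rangle+\|\delta_{ij}\|^2=\frac14(\|2\rho_{ij}\tilde s_j-\tilde z_{ji}\|^2-\|\tilde z_{ij}\|^2)$. Exchanging $i$ and $j$ in the first square and using (10), we get

$$\sum_{(i,j)}\frac{\langle\tilde z_{ij},\delta_{ij}\rangle+\|\delta_{ij}\|^2}{\rho_{ij}}=\sum_{(i,j)}\langle\tilde s_i,\rho_{ij}\tilde s_i-\tilde z_{ij}\rangle=\sum_i\langle\tilde s_i,A_i\tilde y_i-e_i\rangle.$$

Finally, $\tilde\lambda_i-\tilde s_i=-d_i$. By $\eta_i\le1$ and (8),

$$-\langle d_i,e_i\rangle+\frac{\eta_i\|e_i\|^2}{2\kappa_i}\le\frac{\|A_i(y_i-x_i)\|^2}{2\kappa_i}-\frac{\kappa_i}2\|d_i\|^2\le\frac{\|y_i-x_i\|^2}{4\gamma_i}-\frac{\kappa_i}2\|d_i\|^2.$$

Combining the three displays proves the claim. ∎

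### 4.4 Interconnection Analysis

Let $V:=V_p+V_d$ and $\mathcal D:=\mathcal D_p+\mathcal D_d$. Lemmas 1 and 2 give

$$\mathbb E_t\Delta V\le-\tfrac{1-\beta}4\mathcal D.\tag{14}$$

The dissipation $\mathcal D$ also controls the increments. By (8),

$$\|e_i\|^2/\kappa_i\le2\kappa_i\|d_i\|^2+\|y_i-x_i\|^2/\gamma_i.\tag{15}$$

Moreover,

$$C_i\mathbb E_t\|\Delta\lambda_i\|^2=\frac{\eta_i\|e_i\|^2}{\kappa_i},\qquad\ell_{ij}\mathbb E_t\|\Delta z_{ij}\|^2=2\beta\|\delta_{ij}\|^2.$$

As in Lemma 1, $M_i\mathbb E_t\|\Delta x_i\|^2\le2\|y_i-x_i\|^2/\gamma_i+2B_i(v_i,\hat v_i)/\tau_i$. Therefore

$$\mathbb E_t\Big[\sum_iM_i\|\Delta x_i\|^2+\|\Delta(\lambda,z)\|_*^2\Big]\lesssim\mathcal D.\tag{16}$$

**Lemma 3.** *There are a function $X$ of the state and an absolute constant $K_1$ such that*

$$|X|\le K_1TV,\qquad\mathbb E_t\Delta X\le-\tfrac12V+K_1T\mathcal D.$$

The proof is in Appendix A.

### 4.5 Proof of Theorem 1

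Let $\epsilon_0:=(1-\beta)/(4K_1T)$ and $U:=V+\epsilon_0X$. By Lemma 3 and (14),

$$\tfrac34V\le U\le\tfrac54V,\qquad\mathbb E_t\Delta U\le-\tfrac{\epsilon_0}2V\le-\tfrac{2\epsilon_0}5U.$$

With $K:=10K_1$, this gives

$$\mathbb EV^t\le2V^0\exp\Big(-\frac{(1-\beta)t}{KT}\Big),\tag{17}$$

which proves the bound on $x^t$.

By (16) and (14), $\mathbb E\|\Delta(\lambda^t,z^t)\|_*^2\lesssim\mathbb EV^t/(1-\beta)$. Summing the $L^2$ norms of the increments shows that $(\lambda^t,z^t)$ converges in mean square at the rate in (17). Its limit lies in $\mathcal Z$, because $\mathbb EV_d^t\to0$. This defines $\lambda^\infty$ and proves the stated bound.

For $0<c'<(1-\beta)/(KT)$, the sum over $t$ of $e^{c't}$ times the squared error has finite expectation. It is therefore finite almost surely. ∎

## 5. Accelerated Distributed Algorithm

In this section, $g_i\equiv0$, $\mu_i=\mu>0$ and $L_i=L$ for all $i$. Let $f:=\sum_if_i$ and $R_{ij}:=1/p_{ij}+1/p_{ji}$, and define

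$$\chi_f:=\frac L\mu,\qquad\chi_A:=\frac{N\max_i\|A_i\|^2}\alpha,\qquad\bar\chi_A:=\frac{\sum_i\|A_i\|^2}\alpha\in[1,\chi_A].$$

Choose edge weights $w_{ij}=w_{ji}>0$, node weights $\pi_i\ge\max\{\|A_i\|^2,\sum_jw_{ij}\}$, and $\sigma\in(0,1]$ such that

$$\sigma^2\min_{c\in\mathbb R}\sum_i\pi_i(\psi_i-c)^2\le\sum_{\{i,j\}}\frac{w_{ij}}{R_{ij}^2}(\psi_i-\psi_j)^2\quad\text{for all }\psi\in\mathbb R^N.\tag{18}$$

Set $\chi_\pi:=\sum_i\pi_i/\alpha\ge1$ and $\theta:=\sigma/\sqrt{\chi_f\chi_\pi}$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $p_{ij}\ge\theta$, $a_i\ge\sigma$ and $a_iq_i\ge\sigma/\sqrt{\chi_\pi}$. Run Algorithm 1 with*

$$\beta=\frac12,\quad\gamma_i=\frac\theta{\mu a_i},\quad\eta_i=\frac\sigma{a_i},\quad\tau_i=\frac\theta{2a_iq_i},\quad\kappa_i=\frac{2\theta\pi_i}{\mu\sigma},\quad\rho_{ij}=\frac{\theta w_{ij}}{\mu\sigma^2R_{ij}}.$$

*Then, for every initial state,*

$$\mathbb E\|x^t-x^\star\|^2\le c_0\exp\Big(-\frac{\theta t}{10K}\Big),\qquad c_0:=\frac{4\theta V^0}\mu.$$

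*For the zero initial state,*

$$c_0\lesssim\chi_f\|x^\star\|^2+\frac{\|\nabla f(x^\star)\|^2}{\mu L}+\sum_i\frac{\|A_ix_i^\star-b_i\|^2}{\pi_i}.\tag{19}$$

**Corollary 1.** *For suitable parameters, including $a_i$ and $q_i$, Algorithm 1 reaches $\mathbb E\|x^t-x^\star\|^2\le\epsilon$ at the costs below, each multiplied by $\log(c_0/\epsilon)$. Products and gradients are expected counts per agent.*

| Network | Slots | Matrix products | Gradients |
|---|---|---|---|
| (a) All $p_{ij}\ge p$, and $\mathcal G$ has a weighted Laplacian $W$ with $\chi_W:=\lambda_{\max}(W)/\lambda_2(W)$ | $O(\sqrt{\chi_f\chi_A\chi_W}/p)$ | $O(\sqrt{\chi_f\chi_A})$ | $O(\sqrt{\chi_f})$ |
| (b) $\mathcal G$ is a tree of diameter $D$ for the edge lengths $R_{ij}$ | $O(\sqrt{\chi_f\bar\chi_A}\,D)$ | $O(\sqrt{\chi_f\bar\chi_A})$ | $O(\sqrt{\chi_f})$ |

Both results are proved in Appendix B. Part (b) extends to any graph by using a shortest-path spanning tree, whose diameter is at most twice that of the graph.

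**Remark 2.** For $p=1$, part (a) recovers the three bounds of Yarmoshik et al. (2025) for Laplacian gossip matrices, now with a single loop and any initial state. No tuning of the MCC algorithm does so. On coordinates outside the constraint it is plain gradient descent, whose worst-case time constant is at least of order $\chi_f$.

A synchronous method can also be run over lossy links by numbering and retransmitting packets. It then needs a coordinated start, and every round waits for the worst link. On a path with one link of delivery probability $p$ and all others perfect, the resulting guarantee is of order $\sqrt{\chi_f\chi_A}\,N/p$. Part (b) gives at most $O(\sqrt{\chi_f\chi_A}\,(N+1/p))$.

For the lower bound, let $n_i=m$ and consider *span methods*. Agent $i$ initially stores $0$ and $b_i$. In each slot it may form linear combinations of stored vectors, and apply $A_i$, $A_i^\top$, $\nabla f_i$ and proximal maps of $f_i$ to them, any number of times. At the end of the slot it obtains all vectors stored by each $j$ with $\xi_{ij}^t=1$. Its output $x_i^t$ is a stored vector. Algorithm 1, started at zero, is a span method.

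**Theorem 3.** *Let $\mathcal G$ be a tree, and let Assumption 3 hold. Fix a path of length $D_0>0$, for the edge lengths $R_{ij}$, with endpoints $o_1,o_2$. Let $\mathcal V_1\ni o_1$ and $\mathcal V_2\ni o_2$ be sets of $k$ agents each, such that every path from $\mathcal V_1$ to $\mathcal V_2$ contains the fixed path. Let $\chi_f,\chi\ge1$ with $\chi_f\chi\ge4$, and let $t_0\in\mathbb N$.*

*There is a quadratic instance with $\mu=1$, $L=\chi_f$, $\|A_i\|\le1$, $A_i=0$ outside $\mathcal V_1\cup\mathcal V_2$, and $AA^\top\succeq(2k/\chi)I$, on which every span method satisfies*

$$\mathbb E\|x^t-x^\star\|^2\ge\frac12\|x_{o_1}^\star\|^2\exp\Big(-\frac{12(1+t/D_0)}{\sqrt{\chi_f\chi}}\Big),\qquad t\le t_0.$$

*The norms $\|x^\star\|$ and $\|b_i\|$ are bounded above, and $\|x^\star_{o_1}\|$ is bounded away from zero, uniformly in $t_0$.*

The proof is in Appendix C. For part (b) of Corollary 1, take $k=1$ and $D_0=D$. Then $\bar\chi_A\le\chi$, so the slot count is optimal on every tree as $\epsilon\to0$.

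For part (a), take a path with $N=3k$ and $p_{ij}=p$, and let $\mathcal V_1,\mathcal V_2$ be its outer thirds. Then $\chi_A\le3\chi/2$, and the unweighted Laplacian has $\sqrt{\chi_W}=\cot(\pi/(2N))\le2k$. Thus $D_0=2(k+1)/p\ge\sqrt{\chi_W}/p$, and this slot count is optimal too.

## 6. Application to Microgrids

In the ancillary-service problem of MCC, all $A_i$ are identity matrices, and the grid interface has a strongly convex quadratic cost. Each converter has a strongly convex quadratic loss plus a multiple of $\|x_i\|$. When that multiple is positive, the loss is not differentiable, so their theorem does not apply even on an ideal network.

Theorem 1 does apply. Put the norm terms in $g_i$, together with any convex current limits. The interface agent belongs to $\mathcal S$, so Assumption 2 holds with $\varsigma\le N$.

## 7. Conclusions

Tracking a single augmented multiplier by ADMM-consensus removes the need for timescale separation. The resulting method converges linearly over asynchronous lossy networks under local step-size conditions, and its tuned rate matches a lower bound.

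The results concern the modified algorithm, not the original robust variant of MCC. Losses must be independent across slots, and transmission delays are not modeled. The optimal tuning, unlike convergence itself, uses global constants, and is established only for smooth strongly convex costs.

## Appendix A. Proof of Lemma 3

Let $\Xi:=(\tilde x,\tilde\lambda,\tilde z)$, with $|\Xi|^2:=\sum_iM_i\|\tilde x_i\|^2+\|(\tilde\lambda,\tilde z)\|_*^2\le2V$. Write $\|\psi\|_\omega^2:=\sum_i\omega_i\|\psi_i\|^2$. The second and third entries of (7), together with $\omega_i\ge C_i$, give

$$\Theta\le\Theta\omega_i/C_i\le T,\qquad1/a_i\le C_i/\kappa_i\le T.\tag{A.1}$$

**Step 1: the primal energy.** Summing (10) over $i$ gives $A\tilde y=\sum_ie_i+\sum_{(i,j)}\delta_{ij}$. By Cauchy–Schwarz and (15), $\|A\tilde y\|^2\le2\Gamma\mathcal D$. Hence (6) and (12) give

$$\mu\|\tilde y\|^2\le3\mathcal D,\qquad\sum_i\|G_i\|^2\le L\mathcal D.\tag{A.2}$$

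Since $M_i\le\mu T$ and $M_i\gamma_i\le T$, the decomposition $\tilde x=\tilde y-(y-x)$ yields $\sum_iM_i\|\tilde x_i\|^2\le8T\mathcal D$.

Next, use (13) with $B_i(\hat v_i,x_i^\star)\le\langle G_i,\hat v_i-x_i^\star\rangle$. By (A.2),

$$\sum_i\frac{B_i(v_i,x_i^\star)}{a_iq_i\tau_i}\le\max_i\frac{1/\tau_i+2+\sqrt{3L/\mu}}{a_iq_i}\,\mathcal D\lesssim T\mathcal D.$$

Therefore

$$V_p\lesssim T\mathcal D.\tag{A.3}$$

**Step 2: construction of $X$.** Define

$$Q_i:=C_i\tilde\lambda_i+\sum_j\ell_{ji}\tilde z_{ji},\qquad\bar Q:=\sum_iQ_i,\qquad\Phi_{ij}:=\frac{\ell_{ij}\tilde z_{ij}-\ell_{ji}\tilde z_{ji}}{\rho_{ij}}.$$

The error $(\tilde\lambda,\tilde z)$ is orthogonal to $\mathcal Z_0$. This means that $\bar Q\in\operatorname{im}A$, and that $\sum_{\{i,j\}}\langle\Phi_{ij},c_{ij}\rangle=0$ for every circulation $c$. So there is a unique $\psi$ with

$$\Phi_{ij}=\psi_i-\psi_j,\qquad\sum_i\omega_i\psi_i=0.$$

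For $i\in\mathcal S$, let $u_i:=M_i\tilde x_i-A_i^\top\psi_i$. Set $\nu:=H^\dagger A_{\mathcal S}u$ and

$$X:=\sum_i\langle Q_i,\nu-\psi_i\rangle+4\sum_i\omega_i\langle\tilde\lambda_i,\psi_i\rangle.$$

This is a quadratic form in $\Xi$, on the subspace where $(\tilde\lambda,\tilde z)\perp\mathcal Z_0$.

**Step 3: size of $X$.** Cauchy–Schwarz and (5) give

$$\sum_i\frac{\|Q_i\|^2}{\omega_i}\le2V_d,\qquad\|\psi\|_\omega^2\le\Theta^2\sum_{\{i,j\}}\frac{\rho_{ij}\|\Phi_{ij}\|^2}{\ell_{ij}+\ell_{ji}}\le2\Theta^2V_d.\tag{A.4}$$

By the fourth and fifth entries of (7),

$$\varsigma\sum_i\|A_i^\top\psi_i\|^2\le\mu T|\Xi|^2,\qquad\varsigma\|u\|^2\le4\mu T|\Xi|^2.\tag{A.5}$$

The matrix $A_{\mathcal S}^\top H^\dagger A_{\mathcal S}$ is an orthogonal projector, and $\|H^\dagger A_{\mathcal S}\|=\alpha^{-1/2}$. Using also $\Omega/\alpha\le T/L$ and $\mu\le L$, we obtain

$$\|A^\top\nu\|^2\le\varsigma\|u\|^2\le4\mu T|\Xi|^2,\qquad\Omega\|\nu\|^2\le4T^2|\Xi|^2.\tag{A.6}$$

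Combining (A.1), (A.4) and (A.6) gives

$$|X|\le\Big(2T+\Theta+4\Theta\max_i\sqrt{\omega_i/C_i}\Big)|\Xi|^2\le7T|\Xi|^2.\tag{A.7}$$

**Step 4: mean increments.** The increment of $(\tilde\lambda,\tilde z)$ is the orthogonal projection of $\Delta(\lambda,z)$ onto $\mathcal Z_0^\perp$. By (9)–(11), the inner product of $\mathbb E_t\Delta(\lambda,z)$ with an element of $\mathcal Z_0$ equals

$$\langle A\tilde y,\nu_0\rangle+\sum_{\{i,j\}}\langle\tilde s_j-\tilde s_i,c_{ij}\rangle=0.$$

So (11) also holds for $\tilde\lambda$ and $\tilde z$. Let $\bar s:=\sum_i\omega_i\tilde s_i/\Omega$ and $s_i^\perp:=\tilde s_i-\bar s$. Then (9) and (10) give

$$\mathbb E_t\Delta Q_i=A_i\tilde y_i+\sum_j\phi_{ij},\qquad\mathbb E_t\Delta\Phi_{ij}=\tilde s_j-\tilde s_i,\qquad\mathbb E_t\Delta\psi_i=-s_i^\perp.$$

For $i\in\mathcal S$, (4) and (2) give $M_i\mathbb E_t\Delta x_i=-r_i-A_i^\top\tilde s_i$, where $r_i:=\mu_i\tilde y_i+G_i$. By (12), $\|r\|^2\le2L\mathcal D$. Hence $\mathbb E_t\Delta u_i=-r_i-A_i^\top\bar s$, and

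$$\mathbb E_t\Delta\nu=-H^\dagger H\bar s-H^\dagger A_{\mathcal S}r.$$

**Step 5: drift of $X$.** Write $\mathbb E_t\Delta X=\dot X+\mathbb E_tX(\Delta\Xi)$, where $\dot X$ is the part linear in $\mathbb E_t\Delta\Xi$. Since projections are nonexpansive, (A.7) and (16) give $\mathbb E_tX(\Delta\Xi)\lesssim T\mathcal D$.

The key identity follows from (9) and $\Phi_{ij}=\psi_i-\psi_j$:

$$\begin{aligned}
\sum_i\langle Q_i,\tilde s_i\rangle+\sum_{(i,j)}\langle\psi_i,\phi_{ij}\rangle
&=\sum_iC_i\langle\tilde\lambda_i,\tilde s_i\rangle+\sum_{(i,j)}\frac{\ell_{ij}}{\rho_{ij}}\langle\tilde z_{ij},\rho_{ij}\tilde s_j+\phi_{ij}\rangle\\
&=2V_d+\langle(\tilde\lambda,\tilde z),(d,\delta)\rangle_*.
\end{aligned}$$

We now insert the mean increments into $\dot X$. We use this identity together with

$$\sum_{(i,j)}\phi_{ij}=0,\qquad H^\dagger H\bar Q=\bar Q,\qquad s_i^\perp-\bar s=2s_i^\perp-\tilde s_i,\qquad\tilde\lambda_i=\tilde s_i-d_i.$$

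The result is

$$\dot X=-2V_d+2\sum_i\langle Q_i,s_i^\perp\rangle-4\|s^\perp\|_\omega^2+4\sum_i\omega_i\langle d_i,s_i^\perp\rangle+\mathcal R,$$

where

$$\mathcal R:=-\langle(\tilde\lambda,\tilde z),(d,\delta)\rangle_*+\sum_i\langle\tilde y_i,A_i^\top(\nu-\psi_i)\rangle-\langle\bar Q,H^\dagger A_{\mathcal S}r\rangle+4\sum_i\frac{\omega_i}{C_i}\langle e_i,\psi_i\rangle.$$

Young's inequality and (A.4) give

$$2\sum_i\langle Q_i,s_i^\perp\rangle\le V_d+2\|s^\perp\|_\omega^2,\qquad4\sum_i\omega_i\langle d_i,s_i^\perp\rangle\le2\|s^\perp\|_\omega^2+2\|d\|_\omega^2.$$

Since $\|d\|_\omega^2\le T\mathcal D$, we get $\dot X\le-V_d+2T\mathcal D+\mathcal R$.

By Cauchy–Schwarz, each term of $\mathcal R$ is $\lesssim\sqrt{TV\mathcal D}$ in absolute value:

- For the first, $\|(d,\delta)\|_*^2\le T\mathcal D$, because $\ell_{ij}\le T$ and $C_i/\kappa_i\le T$.
- For the second, use (A.2), (A.5) and (A.6).
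- For the third, $\|\bar Q\|^2\le2\Omega V$ and $\|H^\dagger A_{\mathcal S}r\|^2\le2L\mathcal D/\alpha$, while $L\Omega/\alpha\le T$.
- For the fourth, $\sum_i\|e_i\|^2/\kappa_i\le2\mathcal D$ by (15). Also $\sum_i\kappa_i\omega_i^2\|\psi_i\|^2/C_i^2\le2TV$, by (A.4) and the third entry of (7).

Together with (A.3), this gives $\mathbb E_t\Delta X\le-V+K_0(\sqrt{TV\mathcal D}+T\mathcal D)$ for an absolute constant $K_0$. Young's inequality and (A.7) complete the proof. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We have $\eta_i\le1$. The two conditions in (8) follow from $a_i\ge\sigma$ and $a_iq_i\ge\sigma/\sqrt{\chi_\pi}$, respectively.

Let $k_0:=\theta/(\mu\sigma^2)$. Then $\ell_{ij}=1/p_{ij}$, $M_i=\mu/\theta$ and $C_i=2k_0\pi_i$. Since $\rho_{ij}\ell_{ji}\le k_0w_{ij}$, we have $2k_0\pi_i\le\omega_i\le3k_0\pi_i$.

Also $\rho_{ij}/(\ell_{ij}+\ell_{ji})=k_0w_{ij}/R_{ij}^2$, so (18) gives $\Theta^2\le3/\sigma^2$. The eight entries of (7) are therefore at most

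$$\frac1\theta,\quad\frac3{2\sigma},\quad\frac9{2\sigma},\quad\frac1\theta,\quad\frac3{2\theta},\quad\frac3\theta,\quad\frac2\theta,\quad\frac1\theta.$$

Thus $T\le5/\theta$. The rate follows from (17) and $V\ge\mu\|\tilde x\|^2/(2\theta)$.

For the zero state, $V_p^0\le(\mu/2+L)\|x^\star\|^2/\theta$. For any point of $\mathcal Z$,

$$V_d^0\le\Omega\|\lambda^\star\|^2+\frac{\mathcal J}{k_0},\qquad\mathcal J:=\sum_{\{i,j\}}\frac{R_{ij}^2}{w_{ij}}\|\phi_{ij}^\star\|^2.$$

Choose $\lambda^\star\in\operatorname{im}A$. Then $\Omega\|\lambda^\star\|^2\le3\|\nabla f(x^\star)\|^2/(L\theta)$.

Choose the potential flow $\phi^\star_{ij}=w_{ij}(\psi_i-\psi_j)/R_{ij}^2$, normalized by $\sum_i\pi_i\psi_i=0$. By (18),

$$\mathcal J=\sum_i\langle b_i-A_ix_i^\star,\psi_i\rangle\le\Big(\sum_i\frac{\|A_ix_i^\star-b_i\|^2}{\pi_i}\Big)^{1/2}\frac{\sqrt{\mathcal J}}\sigma.$$

Since $1/(k_0\sigma^2)=\mu/\theta$, this proves (19). ∎

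**Proof of Corollary 1.** In both cases we will have $\theta\le\sigma\le\min p_{ij}$. Every agent is awake with probability at least $\min p_{ij}$, so it can realize $a_i=\sigma$. Take $q_i=\chi_\pi^{-1/2}$.

In $O(1/\theta)$ slots, an agent then performs on average $O(\sqrt{\chi_f\chi_\pi})$ local steps and $O(\sqrt{\chi_f})$ gradient evaluations. It remains to choose the weights.

(a) Take $\pi_i=\bar\pi:=\max_j\|A_j\|^2$ and $w_{ij}=\bar\pi|W_{ij}|/\lambda_{\max}(W)$. Then $\sum_jw_{ij}\le\bar\pi$ and $\chi_\pi=\chi_A$. Since $R_{ij}\le2/p$, (18) holds with $\sigma=p/(2\sqrt{\chi_W})$.

(b) We adapt the tree weighting of Olesker-Taylor and Zanetti (2021) to the edge lengths $R_e$. Root the tree at any node $o$, and let

$$c_i:=\|A_i\|^2+\frac1N\sum_{l=1}^N\|A_l\|^2.$$

Let $c(e)$ be the sum of the $c_i$ over the nodes below edge $e$. Set

$$w_e:=c(e)R_e/D,\qquad\pi_i:=c_i+\sum_{e\ni i}w_e.$$

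The sum of $w_{e'}$ over $e$ and the edges below it is at most $c(e)$. Indeed, each $c_i$ is counted along a path of length at most $D$. So the nodes below $e$ have total $\pi$-weight at most $3c(e)$. In the same way, $\sum_i\pi_i\le3\sum_ic_i$, and hence $\chi_\pi\le6\bar\chi_A$.

Let $\psi_e$ be the difference of $\psi$ across $e$. Cauchy–Schwarz along the paths from the root gives

$$\sum_i\pi_i(\psi_i-\psi_o)^2\le3D\sum_e\frac{c(e)}{R_e}\psi_e^2=3D^2\sum_e\frac{w_e}{R_e^2}\psi_e^2.$$

Thus (18) holds with $\sigma=1/(\sqrt3D)$. ∎

## Appendix C. Proof of Theorem 3

We use a split chain, as in Scaman et al. (2017) and Yarmoshik et al. (2025), and add an argument for random delivery times.

**The instance.** Let $m\ge4$ be even. Consider the two partitions

$$\{1,2\},\{3,4\},\dots,\{m-1,m\}\qquad\text{and}\qquad\{1\},\{2,3\},\dots,\{m\}.$$

For $c>0$, let $P_1(c)$ and $P_2(c)$ be block diagonal for these partitions. Each $2\times2$ block has eigenvalue $c$ on $(1,1)$ and eigenvalue $1$ on $(1,-1)$. Each singleton block equals $\sqrt c$. Note that $P_l(c)P_l(c')=P_l(cc')$.

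For $i\in\mathcal V_l$, set $A_i=P_l(\chi^{-1/2})$ and $f_i(x)=\frac12x^\top P_l(\chi_f)x$. For the other agents, set $A_i=0$ and $f_i=\frac12\|\cdot\|^2$. Let $b_i$ be the first basis vector $\mathsf e_1$ for $i\in\mathcal V_1$, and zero otherwise. The stated spectral bounds follow.

Put $\varepsilon:=1/(\chi_f\chi)$ and $\varrho:=(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$. The optimality conditions read

$$(P_1(\varepsilon)+P_2(\varepsilon))\lambda^\star=-\mathsf e_1,\qquad x_i^\star=-P_l(\chi^{-1/2}\chi_f^{-1})\lambda^\star\quad(i\in\mathcal V_l).$$

Each $2\times2$ block of $P_l(\varepsilon)$ maps $(1,\varrho)$ to $\sqrt\varepsilon\,(1,-\varrho)$. Hence

$$\lambda^\star=-\frac{(1,\varrho,\dots,\varrho^{m-1})}{2\sqrt\varepsilon}.$$

This gives the uniform bounds on the norms. It also shows that the $j$-th block of $x_{o_1}^\star$ is $\varrho^{2(j-1)}$ times its first block.

**Propagation of information.** Assign each agent to its nearest node on the fixed path. The agents of $\mathcal V_l$ are assigned to $o_l$.

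Let a token start at $o_1$ and travel back and forth along the path. It crosses its next link whenever a packet is delivered in that direction. We claim that, after $h$ completed one-way trips:

- all stored vectors are supported in $\{1,\dots,h+2\}$;
- those assigned to nodes strictly ahead of the token are supported in $\{1,\dots,h+1\}$.

This holds initially. Local operations preserve it: agents of $\mathcal V_1$ preserve initial segments of even length, agents of $\mathcal V_2$ preserve those of odd length, and the others preserve all supports.

Transmissions preserve it too. A larger support can enter the part ahead of the token only through the token's next link, and then the token advances. When a trip ends, all supports lie in $\{1,\dots,h+2\}$, so the claim holds for $h+1$.

Consequently, if $J$ round trips are complete at time $t$, then $x_{o_1}^t$ is supported on its first $J+1$ blocks. Therefore

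$$\|x^t-x^\star\|^2\ge\big(\varrho^{4(J+1)}-\varrho^{2m}\big)\|x_{o_1}^\star\|^2.$$

**Counting round trips.** Credit the token with $1/p_{ij}$ whenever it crosses from $j$ to $i$. Its expected credit in each slot is exactly $1$, and each round trip earns $D_0$. So $\mathbb EJ\le t/D_0$.

Jensen's inequality gives $\mathbb E\varrho^{4(J+1)}\ge\varrho^{4(1+t/D_0)}$. Choose $m$ so large that $\varrho^{2m}\le\frac12\varrho^{4(1+t_0/D_0)}$. Since $\varepsilon\le1/4$, we have $\log(1/\varrho)\le3\sqrt\varepsilon$, and the bound follows. ∎

## References

- Bastianello, N. and Carli, R. (2022). ADMM for dynamic average consensus over imperfect networks. *IFAC-PapersOnLine*, 55(13).
- Bastianello, N., Carli, R., Schenato, L., and Todescato, M. (2021). Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence. *IEEE Trans. Automat. Control*, 66(6).
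- Boyd, S., Parshakova, T., Ryu, E., and Suh, J. (2024). Optimization algorithm design via electric circuits. *NeurIPS*.
- Carnevale, G., Bastianello, N., Notarstefano, G., and Carli, R. (2025). ADMM-Tracking Gradient for distributed optimization over asynchronous and unreliable networks. arXiv:2309.14142.
- Chang, T.-H. (2016). A proximal dual consensus ADMM method for multi-agent constrained optimization. arXiv:1409.3307.
- Dolbeault, J., Mouhot, C., and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.*, 367.
- Falsone, A., Notarnicola, I., Notarstefano, G., and Prandini, M. (2020). Tracking-ADMM for distributed constraint-coupled optimization. *Automatica*, 117.
- Hatanaka, T., Chopra, N., Ishizaki, T., and Li, N. (2018). Passivity-based distributed optimization with communication delays using PI consensus algorithm. *IEEE Trans. Automat. Control*, 63(12).
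- Iutzeler, F., Bianchi, P., Ciblat, P., and Hachem, W. (2013). Asynchronous distributed optimization using a randomized alternating direction method of multipliers. *IEEE CDC*.
- Lan, G. and Zhou, Y. (2018). Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.*, 28(4).
- Li, J. and Lau, V. (2025). Accelerated decentralized constraint-coupled optimization: A dual² approach. arXiv:2505.03719.
- Messilem, A.M., Carnevale, G., and Carli, R. (2025). Distributed constraint-coupled optimization: Harnessing ADMM-consensus for robustness. arXiv:2502.06763.
- Nabli, A. and Oyallon, E. (2023). DADAO: Decoupled accelerated decentralized asynchronous optimization. arXiv:2208.00779.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Notarnicola, I. and Falsone, A. (2022). Passivity-based analysis of the ADMM algorithm for constraint-coupled optimization. *Automatica*, 146.
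- Obzherin, E., et al. (2026). Decentralized optimization with cross-coupled mixed affine constraints. arXiv:2609.33021.
- Olesker-Taylor, S. and Zanetti, L. (2021). Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.
- Ozaslan, I.K., Patrinos, P., and Jovanović, M.R. (2024). Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems. arXiv:2408.15969.
- Qu, G. and Li, N. (2019). On the exponential stability of primal-dual gradient dynamics. *IEEE Control Syst. Lett.*, 3(1).
- Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- Song, Z., Shi, L., Pu, S., and Yan, M. (2021). Optimal gradient tracking for decentralized optimization. arXiv:2110.05282.
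- Yarmoshik, D., Rogozin, A., Kiselev, N., Dorin, D., Gasnikov, A., and Kovalev, D. (2025). Decentralized optimization with coupled constraints. *ICLR*; arXiv:2407.02020.
- Yarmoshik, D., Nguyen, N.T., Rogozin, A., and Gasnikov, A. (2026). Decentralized optimization with mixed affine constraints. arXiv:2602.04479.
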